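\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\thecondition}{S\arabic{condition}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BM}{\mathbb{B}}
\newcommand{\cace}{\tau_{CACE}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\x}{\bm{x}}

\title{Inference of Sample Complier Average Causal Effects with Adaptively Enrolled Volunteers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization inference about the sample complier average causal effect (CACE) treats the volunteers as fixed before anyone is assigned. In unblinded experiments volunteers often enrol one at a time, so the sample can depend on earlier assignments. We allow arbitrary dependence of this kind, assuming a non-vanishing share of compliers and bounded moments of some order above two. Under complete randomization, the usual Wald and regression adjustment intervals remain asymptotically valid whenever the first two moments of the sample have non-random, non-degenerate limits. This covers a recruiter who knows every potential outcome in a pool of volunteers, enrols $n$ of them in any order, and turns away $o(n)$. For bounded data, a design with two equal arms and no use of covariates or outcomes gives the same protection if and only if it agrees with complete randomization, run on the same random numbers, on all but $o_p(\sqrt n)$ units. Permuted blocks and the minimax design of Blackwell and Hodges both fail. For bounded outcomes we also find the exact worst-case bias of the intention-to-treat estimate under complete randomization when $k$ volunteers are turned away. With equal arms it is within a factor of two of the best design for every $k$. Finally, the assumption of non-random limits can be replaced by a check on the observed data, at the price of raising the critical value from 1.96 to 2.24.
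\end{abstract}

\section{Introduction}

When some units in an experiment do not take the treatment assigned to them, the average effect among compliers can still be identified \citep{AIR}. Because the units are volunteers and need not represent any population, \citet{ZJZ} argue for the complier average causal effect (CACE) in the sample itself. They show that, under complete randomization, intervals based on the Wald estimator and on a regression adjustment estimator are asymptotically conservative for this estimand. Other work allows weak instruments \citep{ACL} or, for average treatment effects, a few dominant units \citep{CKW}.

All of this theory, like the central limit theorems of \citet{LD} on which much of it rests, assumes that the sample is fixed before the first assignment is drawn. Volunteers, however, often arrive over months. Experiments in which people can refuse or obtain the treatment are seldom blinded, so staff and later volunteers see the earlier assignments. With fixed group sizes, these carry information about the next one. A caseworker can bring forward the appointment of a promising job seeker when a training place is likely, or discourage an applicant when it is not. The sample and its CACE are then functions of the randomization.

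This is the selection bias of \citet{BH}. It is known to inflate the error rates of tests \citep{Pro,Ber}, and corrections exist when the recruiter follows a specified guessing rule \citep{KRH}. One can also change the estimator, by centering or weighting each unit with its conditional assignment probability \citep{DG,BS}. We ask a different question. If nothing is assumed about the rule by which volunteers enrol, when are the intervals that practitioners actually report still correct, and under which designs?

We give four answers. The asymptotic ones assume that the share of compliers does not vanish and that moments of some order above two are bounded.

First, under complete randomization, selection can harm the intervals only by making the overall composition of the sample random. If the first two moments of the sample have non-random, non-degenerate limits, the estimators have the same limiting distributions as for a fixed sample (Theorem~\ref{t:stable}). A recruiter may therefore reorder a pool of volunteers at will and turn away $o(n)$ of them. The order $o(n)$ cannot be improved (Theorem~\ref{t:pool}).

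Second, this property characterizes complete randomization. Consider bounded data, and designs with two equal arms that use neither covariates nor outcomes. Such a design has the property if and only if it differs from complete randomization on $o_p(\sqrt n)$ units (Theorem~\ref{t:design}). The design that \citet{BH} proved to be minimax against unrestricted selection does not have it.

Third, for bounded outcomes we find the exact worst-case bias of the intention-to-treat (ITT) estimate under complete randomization when $k$ volunteers are turned away. With equal arms it has order $\sqrt k/n$, and no design reduces it by more than half (Theorem~\ref{t:bias}).

Fourth, the assumption on the composition can be replaced by comparing the observed moments with an early forecast. With homogeneous effects the usual critical value then suffices. With heterogeneous effects the error rate can nearly double, and we find the exact worst case (Theorem~\ref{t:check}).

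Section 2 sets up the model. Section 3 treats the two estimators under complete randomization, and Section 4 compares designs. Section 5 removes the assumption on the composition, and Section 6 discusses limitations. Conditions and proofs are collected in the Supplementary Material.

\section{Sample Complier Average Causal Effect with Adaptive Enrolment}

Number the units $i=1,\dots,n$ in order of enrolment. Let $Z_i\in\{0,1\}$ be the treatment assigned. The group sizes $n_1=\sum_iZ_i$ and $n_0=n-n_1$ are fixed, and $\pi=n_1/n$. Let $W_i(z)\in\{0,1\}$ and $Y_i(z)$ be the treatment received and the outcome under assignment $z$, and let $\x_i$ hold a fixed number $K$ of covariates. The \emph{record} of unit $i$ is the vector
\[
U_i=(\x_i,W_i(0),W_i(1),Y_i(0),Y_i(1)).
\]
We observe $\x_i$, $Z_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$. Throughout we assume monotonicity, $W_i(1)\ge W_i(0)$, and the exclusion restriction, $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$.

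A \emph{design} is a distribution on assignment vectors with $n_1$ ones. It is described by $p_i=\Pr(Z_i=1\mid Z_1,\dots,Z_{i-1})$, and it is \emph{balanced} if $n_1=n/2$. Complete randomization is the design with $p_i=\rho_i$, where
\[
\rho_i=\frac{n_1-\sum_{j<i}Z_j}{n-i+1}
\]
is the share of treatment places among the places still open.

An \emph{enrolment process} consists of records and assignments, together with a filtration $\F_0\subset\dots\subset\F_n$, such that
\begin{equation}\label{e:model}
U_i\text{ is $\F_{i-1}$-measurable},\qquad Z_i\text{ is $\F_i$-measurable},\qquad \Pr(Z_i=1\mid\F_{i-1})=p_i .
\end{equation}
The next volunteer may thus be chosen using all earlier assignments and outcomes, and with full knowledge of the volunteer's own compliance type and potential outcomes. We require only that the random draws still to come are concealed. A fixed sample is the special case of non-random records.

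Let $\tau_Y=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$, and let $p_{co}=n^{-1}\sum_i\{W_i(1)-W_i(0)\}$ be the share of compliers. The sample CACE is the average effect among the compliers who were enrolled,
\[
\cace=\tau_Y/p_{co}.
\]
It is now a random variable. Coverage means the probability that an interval contains its realized value.

Our leading example is \emph{enrolment from a pool with $k$ exclusions}. There is a fixed list of $n+k$ records. At each step the recruiter picks an unused one, by any rule compatible with \eqref{e:model}. The analyst does not know the list or the rule.

\section{The Wald and Regression Adjustment Estimators}

\subsection{Definition of the Estimators and Intervals}

We use the procedures of \citet{ZJZ}. Let $\widehat\tau_Y$ and $\widehat\tau_W$ be the differences in means of $Y_i$ and $W_i$ between the arms. Let $\widehat\tau_Y^{Reg}$ and $\widehat\tau_W^{Reg}$ be the coefficients on $Z_i$ when $Y_i$ and $W_i$ are regressed on $1$, $Z_i$, $\x_i-\overline\x$ and $Z_i(\x_i-\overline\x)$, where $\overline\x$ is the sample mean \citep{Lin}. The estimators are
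\[
\widehat\tau^{Wald}=\widehat\tau_Y/\widehat\tau_W,\qquad
\widehat\tau^{Reg}=\widehat\tau_Y^{Reg}/\widehat\tau_W^{Reg}.
\]
Run the same regression with $Y_i-\widehat\tau^{Reg}W_i$ as the response, and let $\widehat V$ be the Eicker--Huber--White (EHW), HC2 or HC3 variance estimator of the coefficient on $Z_i$. The interval is
\begin{equation}\label{e:ci}
\widehat\tau^{Reg}\pm\nu\sqrt{\widehat V}\big/\big|\widehat\tau_W^{Reg}\big| .
\end{equation}
Unless stated otherwise, $\nu=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

The Wald interval is exactly \eqref{e:ci} with $K=0$ and HC2. We call these four intervals the \emph{standard intervals}. Results for the Wald estimator are obtained by deleting the covariates from all definitions and conditions. An interval that is undefined counts as not covering.

\subsection{Coverage under Complete Randomization}

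\subsubsection{The Approaches in \citet{BH} and \citet{Kal88}}

In \citet{BH} the recruiter has an unlimited supply of strong and weak subjects, and enrols a strong one whenever treatment is the likelier assignment. Under complete randomization this produces a bias of order $n^{-1/2}$, the order of the standard error. The smallest worst-case bias among balanced designs is attained by the truncated binomial design, which tosses a fair coin until one arm is full.

At the other extreme, suppose that $k=0$. The predictable sampling theorem of \citet{Kal88} says that an exchangeable sequence keeps its distribution when it is read in a predictable order. Pure reordering therefore has no effect under complete randomization. \citet[Chapters 4 and 5]{Kal05} has related identities for predictable sums, and for integrals against a Brownian bridge, in which power sums of the integrand are exactly non-random. The idea that only such sums matter comes from that work.

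What we need is a version in which the moments are only approximately non-random. This does not follow by counting. Changing $k$ units can move a sum by an amount of order $k$, so counting covers only $k=o(\sqrt n)$. Moreover, the recruiter can save all changes for the end of enrolment, when assignments are most predictable.

\subsubsection{Samples with a Stable Composition}

Condition~\ref{c:basic} requires that both arms and the share of compliers do not vanish, and that sample moments of some order $q>2$ are bounded in probability. Condition~\ref{c:stable} requires that the first two sample moments of the records converge in probability to non-degenerate constants. It says nothing about the order of the records.

Put $B_i(z)=Y_i(z)-\cace W_i(z)$. Let $s_1^2$, $s_0^2$ and $s_\tau^2$ be the limiting residual variances in the linear projections of $B_i(1)$, $B_i(0)$ and $B_i(1)-B_i(0)$ on $(1,\x_i)$. Let $\pi_\infty$ and $p_\infty$ be the limits of $\pi$ and $p_{co}$.

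\begin{theorem}\label{t:stable}
Consider complete randomization and any enrolment processes satisfying Conditions~\ref{c:basic} and~\ref{c:stable}. As $n\to\infty$,
\[
\sqrt n\,\big(\widehat\tau^{Reg}-\cace\big)\stackrel{d}{\longrightarrow}
N\left(0,\ \frac1{p_\infty^2}\left\{\frac{s_1^2}{\pi_\infty}+\frac{s_0^2}{1-\pi_\infty}-s_\tau^2\right\}\right).
\]
The same holds for $\widehat\tau^{Wald}$ with $K=0$. The coverage of each standard interval tends to a limit of at least $1-\alpha$.
\end{theorem}

The variance is the one for a fixed sample. The intuition is that a strong volunteer who is used now is not available later, and under complete randomization the later places are, on average, exactly as attractive as the present one. Proposition~\ref{p:bm} turns this into a central limit theorem for any adaptively chosen scores with stable moments.

For pools, Condition~\ref{c:pool} imposes the corresponding moment requirements on the list of $n+k$ records. Nothing is then required of the recruiter.

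\begin{theorem}\label{t:pool}
(a) Under complete randomization, if the pools satisfy Condition~\ref{c:pool} and $k=o(n)$, the conclusions of Theorem~\ref{t:stable} hold for every enrolment from them.

(b) For every $\epsilon>0$ and every sequence of balanced designs, there are uniformly bounded pools satisfying Condition~\ref{c:pool}, with $k\le\epsilon n$ for large $n$, and enrolments from them for which the coverage of the Wald interval has limit superior below $1-\alpha$.
\end{theorem}

\section{The Choice of Design}

\subsection{Designs under Which the Intervals Remain Valid}

To compare a design with complete randomization, run both on the same independent uniform random numbers $\omega_1,\dots,\omega_n$:
\begin{equation}\label{e:couple}
Z_i=I(\omega_i\le p_i),\qquad Z_i^*=I(\omega_i\le\rho_i^*),
\end{equation}
where $\rho_i^*$ is $\rho_i$ computed from $Z_1^*,\dots,Z_{i-1}^*$. Let $H_i=\sum_{j\le i}I(Z_j\ne Z_j^*)$ count the disagreements.

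\begin{theorem}\label{t:design}
Fix $\alpha\in(0,1)$ and a sequence of balanced designs. The following are equivalent.
\begin{itemize}
\item[(a)] The coverage of the Wald interval has limit inferior at least $1-\alpha$ for every enrolment from uniformly bounded pools that satisfy Condition~\ref{c:pool} and have $k=o(n)$.
\item[(b)] The conclusions of Theorem~\ref{t:stable} hold for all enrolment processes with uniformly bounded records that satisfy Conditions~\ref{c:basic} and~\ref{c:stable}.
\item[(c)] $H_n=o_p(\sqrt n)$.
\end{itemize}
\end{theorem}

Statement (c) is easy to refute for familiar designs. It implies that the scaled imbalance $n^{-1/2}\sum_{i\le tn}(2Z_i-1)$ has the same limit as under complete randomization, namely $N(0,t(1-t))$, also along converging sequences of $t$. With two or more equal permuted blocks the imbalance is zero at some $t\in[1/3,2/3]$, so (c) fails. It also fails for any design that keeps the imbalance bounded. Under the truncated binomial design the limit at $t=1/2$ is $N(0,1/2)$ instead of $N(0,1/4)$, so that design fails too. Thus both more balance and less predictability than complete randomization can invalidate the Wald interval.

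\subsection{Finite Sample Bias}

For a given design and $0\le k\le n$, let $b(k)$ be the supremum of $|\E(\widehat\tau_Y-\tau_Y)|$ over all pools of $n+k$ records with outcomes in $[0,1]$, and all enrolments from them. The same number bounds the bias of $\widehat\tau_W$, so it controls both parts of the Wald ratio. Let $\mu_k$ be the expected absolute value of a sum of $k$ independent fair signs. It satisfies $\mu_k\le\sqrt k$, and $\mu_k\approx0.8\sqrt k$ for large $k$.

\begin{theorem}\label{t:bias}
Let $0<n_1<n$ and $0\le k\le n$.
\begin{itemize}
\item[(a)] Under complete randomization,
\[
b(k)=\frac{1}{2n\pi(1-\pi)}\sum_{i=n-k+1}^n\E|\rho_i-\pi| .
\]
\item[(b)] Every balanced design has $b(k)\ge\mu_k/n$. Balanced complete randomization has $b(k)\le2\mu_k/n$.
\item[(c)] Complete randomization is the only design with $b(0)=0$.
\end{itemize}
\end{theorem}

The expectations in (a) are explicit, because $(n-i+1)\rho_i$ is hypergeometric. The lower bound at $k=n$ is that of \citet{BH}, and the case $k=0$ is essentially that of \citet{Kal88}. The theorem covers the range between them with a single design, which does not need to know $k$.

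For example, with $n=400$, equal arms and $k=20$, the bias under complete randomization is below $0.018$. With permuted blocks of size two it can approach $1/2$ even when $k=0$. To see this, take a pool in which half the outcomes are $1/2$, a quarter are $0$ and a quarter are $1$, with no effects. Fill the first place of each block with an outcome $1/2$, and match the second outcome to its known assignment while supplies last.

\section{Construction of a Confidence Interval without a Stable Composition}

Condition~\ref{c:stable} concerns samples that might have been enrolled, so one data set cannot verify it. It can be replaced by a comparison with a forecast.

Let $O_i(z)=(1,\x_i^\top,W_i(z),Y_i(z))^\top$. The observed moments are $\widehat M=(\widehat M_1,\widehat M_0)$, where $\widehat M_z=n_z^{-1}\sum_{i:Z_i=z}O_i(z)O_i(z)^\top$. A \emph{forecast} is an $\F_{n'}$-measurable pair of matrices $M^\circ$, for some non-random $n'=o(n)$. It must take values in a fixed compact set of regular pairs, as defined in the Supplementary Material. Given tolerances $\eta_n\to0$, the check is passed on the event
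\[
E_n=\{\|\widehat M-M^\circ\|\le\eta_n\}.
\]
The forecast may come from the planning stage or from the first $n'$ units. Suppose, for instance, that volunteers are independent draws from one distribution with finite fourth moments, and that the compact set contains a neighbourhood of its moments. If $\eta_n\sqrt{n'}\to\infty$, the moments of the first $n'$ units give a forecast with $\Pr(E_n)\to1$, by Chebyshev's inequality.

For a standard Brownian motion $\BM$, let $\psi(\nu)=\Pr\{\sup_{0\le u\le1}|\BM(u)|>\nu\}$. By the reflection principle, $\psi(\nu)\le4\{1-\Phi(\nu)\}$.

\begin{theorem}\label{t:check}
Consider complete randomization, any enrolment processes satisfying Condition~\ref{c:basic}, any forecast, and a standard interval with critical value $\nu>0$.
\begin{itemize}
\item[(a)] $\limsup_n\Pr(E_n\text{ occurs and the interval misses }\cace)\le\psi(\nu)$.
\item[(b)] If all compliers have the same effect, the bound improves to $2\{1-\Phi(\nu)\}$.
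\item[(c)] The bound in (a) is attained by the Wald interval for some enrolment processes with bounded outcomes and some forecast with $\Pr(E_n)\to1$. Their observed data have exactly the same distribution as data from independent and identically distributed volunteers.
\item[(d)] Let $\psi(\nu^*)=\alpha$ and $L_n\to\infty$. Report the standard interval with critical value $\nu^*$ on $E_n$, and $\widehat\tau^{Wald}\pm L_n/(\sqrt n|\widehat\tau_W|)$ otherwise. The coverage has limit inferior at least $1-\alpha$.
\end{itemize}
\end{theorem}

For $\alpha=0.05$ we have $\psi(1.96)\approx0.10$ and $\nu^*\approx2.24$. Protection against all enrolment rules thus lengthens the interval by about 14\% when the check is passed. By (c), no other diagnostic can justify a smaller constant critical value for the Wald interval in general. The example adaptively changes the association between $Y_i(1)$ and $Y_i(0)$, which the data do not reveal. That adaptively chosen variances can inflate the size of a test in this way is known from \citet{PZ}.

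\section{Discussion}

Randomization inference about the sample CACE does not need the sample to be fixed in advance. Under complete randomization and our moment conditions, it is enough that the composition of the sample is stable. Among balanced designs, only those that nearly coincide with complete randomization give the standard intervals this protection. Counting correct guesses therefore ranks designs incorrectly when recruiters can reschedule many volunteers but reject few.

The results have limits. The coverage statements are asymptotic and exclude weak instruments. Our moment condition is stronger than the Lindeberg condition that suffices for a fixed sample. Theorem~\ref{t:design} concerns the standard intervals, and does not rule out other estimators for other designs. Designs that use covariates or have random group sizes are not covered. We do not know the exact minimax design for general $0<k<n$.

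\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Conditions for Theorems and Propositions}

Consider pairs $M=(M_1,M_0)$ of positive semidefinite second-moment matrices of $(1,\x,W,Y)$, each with first entry 1. Let $p(M)$ be the mean of $W$ under $M_1$ minus its mean under $M_0$. Let $\tau(M)$ be the corresponding difference for $Y$, divided by $p(M)$. Let $\gamma_z(M)$, $\bm\beta_z(M)$ and $s_z^2(M)$ be the intercept, slope and residual variance in the projection of $Y-\tau(M)W$ on $(1,\x)$ under $M_z$.

Call $M$ \emph{regular} if $p(M)>0$, both $(1,\x)$ blocks are non-singular, and $s_1^2(M)+s_0^2(M)>0$. Regular pairs form a relatively open set on which all these functions are continuous. A collection of records defines the pair of averages of $O_i(1)O_i(1)^\top$ and $O_i(0)O_i(0)^\top$. Write $\overline M$ for this pair in the enrolled sample, so that $p(\overline M)=p_{co}$ and $\tau(\overline M)=\cace$.

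\begin{condition}\label{c:basic}
As $n\to\infty$: (1) $\pi\to\pi_\infty\in(0,1)$; (2) $n^{-1}\sum_i\|U_i\|^q=O_p(1)$ for some $q>2$; (3) $1/p_{co}=O_p(1)$.
\end{condition}

\begin{condition}\label{c:stable}
The averages $n^{-1}\sum_iU_i$ and $n^{-1}\sum_iU_iU_i^\top$ converge in probability to constants, and the resulting limit of $\overline M$ is regular.
\end{condition}

\begin{condition}\label{c:pool}
$\pi\to\pi_\infty\in(0,1)$. The pool average of $\|U\|^q$ is bounded for some $q>2$. The pool averages of $U$ and $UU^\top$ converge, and the resulting limiting pair is regular.
\end{condition}

\noindent{\bf Conventions and cited results.} A sequence $a_i$ is \emph{predictable} if $a_i$ is $\F_{i-1}$-measurable. It is an \emph{admissible score} if in addition $n^{-1}\sum_i|a_i|^q=O_p(1)$, where $q>2$ is fixed. A quantity is ``$o_p(1)$ on $E_n$'' if its product with $I(E_n)$ is $o_p(1)$. We set $\sign(0)=1$.

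We use two consequences of Lenglart's inequality. If the sum of the conditional variances of a martingale is $O_p(c_n^2)$, its maximum absolute value is $O_p(c_n)$. A sum of adapted indicators is $o_p(c_n)$ if the sum of their conditional probabilities is $o_p(c_n)$.

We also use the martingale invariance principle in the following form \citep{DR}. For each $n$ let $X_1,X_2,\dots$ be martingale differences, bounded by a constant that tends to zero with $n$. Suppose that the cumulative conditional variances $Q_i$ tend to infinity with $i$ almost surely. Then $\BM_n(u)=\sum_{i:Q_i\le u}X_i$ converges in distribution to $\BM$ in $D[0,\infty)$.

\section*{S.1 Propositions and Their Proof}

This section assumes complete randomization and $\pi\to\pi_\infty\in(0,1)$. The variables $d_i=Z_i-\rho_i$ are martingale differences with conditional variances $\rho_i(1-\rho_i)$. We have $\rho_1=\pi$, $\rho_n=Z_n$ and
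\begin{equation}\label{e:rho}
\rho_{i+1}-\rho_i=-\frac{d_i}{n-i}\qquad(i<n).
\end{equation}
Hence $\rho_i$ is a martingale with respect to $(\F_{i-1})_{i\ge1}$.

\begin{proposition}\label{p:bounds}
Let $a_i$ and $a_i'$ be admissible scores, and let $J$ be a non-random set of $m\ge1$ indices.
\begin{itemize}
\item[(i)] $\E(\rho_i-\pi)^2\le1/\{2(n-i+1)\}$, and $\max_{i\le n-m+1}|\rho_i-\pi|=O_p(m^{-1/2})$.
\item[(ii)] Both $(\sum_{i\in J}a_i^2)^{1/2}$ and $\sum_{i\in J}a_i(Z_i-\pi)$ are $O_p\{\sqrt n\,(m/n)^{1/2-1/q}\}$.
\item[(iii)] $\sum_ia_ia_i'(Z_i-\pi)=o_p(n)$.
\end{itemize}
\end{proposition}

\subsection*{S.1.1 Proof of Proposition S1}

(i) By \eqref{e:rho}, $\E(\rho_i-\pi)^2\le\frac14\sum_{j\ge n-i+1}j^{-2}\le1/\{2(n-i+1)\}$. Doob's inequality gives the second claim.

(ii) H\"older's inequality gives $\sum_Ja_i^2\le(\sum_i|a_i|^q)^{2/q}m^{1-2/q}$, which is the first claim. Write $Z_i-\pi=d_i+(\rho_i-\pi)$. By the first claim and Lenglart's inequality, $\sum_Ja_id_i$ has the stated order. Let $q'=q/(q-1)<2$. By (i),
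\[
\E\sum_{i\in J}|\rho_i-\pi|^{q'}\le\sum_{j=1}^mj^{-q'/2}=O(m^{1-q'/2}).
\]
H\"older's inequality now gives $\sum_J|a_i||\rho_i-\pi|=O_p(n^{1/q}m^{1/2-1/q})$, which is the stated order.

(iii) The conditional variances of $\sum_ia_ia_i'd_i$ sum to at most $\max_ia_i^2\sum_i(a_i')^2=O_p(n^{1+2/q})$, so this sum is $o_p(n)$. With $m=\lceil\sqrt n\rceil$, parts (i) and (ii) give
\[
\sum_i|a_ia_i'||\rho_i-\pi|\le\max_{i\le n-m}|\rho_i-\pi|\sum_i|a_ia_i'|+\sum_{i>n-m}|a_ia_i'|=o_p(n).
\]

\begin{proposition}\label{p:bm}
Let $a_i$ be an admissible score, and let $E_n$ be any events on which $n^{-1}\sum_ia_i=o_p(1)$. On an extension of the probability space there are processes $\BM_n$, converging in distribution to $\BM$, such that
\[
\frac{\sum_ia_i(Z_i-\pi)}{\sqrt{n\pi(1-\pi)}}=\BM_n\Big(n^{-1}\sum_ia_i^2\Big)+o_p(1)\quad\text{on }E_n .
\]
\end{proposition}

\subsection*{S.1.2 Proof of Proposition S2}

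Let $A_i=\sum_{j\le i}a_j$, and for $i<n$ define the predictable variables
\[
r_i=a_i+\frac{A_i}{n-i}.
\]
Choose non-random integers $m=o(n)$ with $m\ge n^{3/4}$, with $m/n$ decreasing so slowly that $A_n^2/m=o_p(n)$ on $E_n$. Put $T=n-m$.

For $i\le T$, \eqref{e:rho} gives $Z_i-\pi=d_i+\sum_{j=i}^Td_j/(n-j)+(\rho_{T+1}-\pi)$. Multiply by $a_i$, sum, and exchange the order of summation:
\begin{equation}\label{e:decomp}
\sum_{i=1}^na_i(Z_i-\pi)=\sum_{i\le T}r_id_i+A_T(\rho_{T+1}-\pi)+\sum_{i>T}a_i(Z_i-\pi).
\end{equation}
Expanding the squares verifies the Helmert-type identity
\[
\frac{n-i}{n-i+1}\,r_i^2=a_i^2+\frac{A_i^2}{n-i}-\frac{A_{i-1}^2}{n-i+1},
\]
and therefore
\begin{equation}\label{e:helmert}
\sum_{i\le T}\frac{n-i}{n-i+1}\,r_i^2=\sum_{i\le T}a_i^2+\frac{A_T^2}{m}.
\end{equation}
By the Cauchy--Schwarz inequality and Proposition~\ref{p:bounds}(ii),
\begin{equation}\label{e:AT}
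\frac{A_T^2}{m}\le\frac{2A_n^2}{m}+2\sum_{i>T}a_i^2=o_p(n)\quad\text{on }E_n .
\end{equation}
Since $\rho_{T+1}-\pi=O_p(m^{-1/2})$, the second term in \eqref{e:decomp} is $o_p(\sqrt n)$ on $E_n$. The third is $o_p(\sqrt n)$ by Proposition~\ref{p:bounds}(ii).

For the first term, note that
\[
\max_{i\le T}|r_i|\le\max_i|a_i|+\sum_i|a_i|/m=O_p(n^{1/q}+n^{1/4}).
\]
Fix $\kappa$ with $\max(1/q,1/4)<\kappa<1/2$. For $i\le T$ put
\[
X_i=\frac{r_id_i\,I(|r_i|\le n^\kappa)}{\sqrt{n\pi(1-\pi)}} .
\]
With probability tending to one, all the indicators equal 1. Continue the sequence indefinitely after $T$ with independent fair values $\pm n^{-1/2}$. The invariance principle applies, and $\sum_{i\le T}X_i=\BM_n(Q_T)$.

Uniformly in $i\le T$, we have $\rho_i(1-\rho_i)=\pi(1-\pi)+o_p(1)$ and $(n-i)/(n-i+1)\to1$. Hence \eqref{e:helmert}, \eqref{e:AT} and $\sum_{i>T}a_i^2=o_p(n)$ give $Q_T=n^{-1}\sum_ia_i^2+o_p(1)$ on $E_n$. The variable $n^{-1}\sum_ia_i^2$ is bounded in probability. Since the limit $\BM$ is continuous, $\BM_n$ is asymptotically equicontinuous on compact intervals. We may therefore replace $Q_T$ by $n^{-1}\sum_ia_i^2$ at a cost of $o_p(1)$ on $E_n$.

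\bigskip
For the next result, let $M^\circ$ be a forecast and $E_n$ the event of Section 5. A superscript $\circ$ denotes evaluation at $M^\circ$. Define
\begin{gather*}
e_i(z)=Y_i(z)-\tau^\circ W_i(z)-\gamma_z^\circ-\bm\beta_z^{\circ\top}\x_i,\\
v^\circ=\frac{s_1^2(M^\circ)}{\pi}+\frac{s_0^2(M^\circ)}{1-\pi},\qquad
h_n=\frac1n\sum_i\{e_i(1)-e_i(0)\}^2 .
\end{gather*}
Let $\widehat\tau_D=\widehat\tau_Y^{Reg}-\cace\widehat\tau_W^{Reg}$ and $\mathcal T=\widehat\tau_D/\widehat V^{1/2}$. When \eqref{e:ci} is defined and $\widehat V>0$, it covers $\cace$ if and only if $|\mathcal T|\le\nu$.

\begin{proposition}\label{p:t}
Under Condition~\ref{c:basic}, there are processes $\BM_n$ converging in distribution to $\BM$, and variables $u_n\ge0$, such that on $E_n$
\begin{gather*}
\widehat\tau_W^{Reg}=p(M^\circ)+o_p(1),\qquad n\widehat V=v^\circ+o_p(1),\\
\mathcal T=\BM_n(u_n)+o_p(1),\qquad u_n=1-h_n/v^\circ+o_p(1).
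\end{gather*}
\end{proposition}

\subsection*{S.1.3 Proof of Proposition S3}

Proposition~\ref{p:bounds} gives
\begin{equation}\label{e:two}
\sum_i(Z_i-\pi)U_i=O_p(\sqrt n),\qquad\sum_i(Z_i-\pi)U_iU_i^\top=o_p(n).
\end{equation}
For any quantities $R_i$, the mean in arm 1 minus the overall mean is $\sum_i(Z_i-\pi)R_i/n_1$. For arm 0 it is $-\sum_i(Z_i-\pi)R_i/n_0$. Thus $\widehat M-\overline M=o_p(1)$, and the covariate mean $\overline\x_z$ in arm $z$ satisfies $\overline\x_z-\overline\x=O_p(n^{-1/2})$.

The remaining approximations hold on $E_n$. There both $\widehat M$ and $\overline M$ equal $M^\circ+o_p(1)$. The functions $p,\tau,\gamma_z,\bm\beta_z,s_z^2$ are bounded and uniformly continuous near the compact set of forecasts, and $p(M^\circ)$ and $v^\circ$ are bounded away from zero. It follows that $\cace=\tau^\circ+o_p(1)$. The within-arm slopes of $Y_i$ and $W_i$ on $\x_i$ are bounded, so adjustment changes $\widehat\tau_Y$ and $\widehat\tau_W$ by $O_p(n^{-1/2})$. Hence $\widehat\tau_W^{Reg}=p(M^\circ)+o_p(1)$ and $\widehat\tau^{Reg}=\tau^\circ+o_p(1)$.

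\emph{The variance estimator.} The regression splits into one regression in each arm, and the coefficient on $Z_i$ is the difference between the two fitted values at $\overline\x$. Therefore
\[
\widehat V=\sum_i\frac{w_i^2\,\widehat u_i^2}{(1-\ell_i)^c},
\]
where $\widehat u_i$ are the residuals and $c=0,1,2$ for EHW, HC2 and HC3. For a unit in arm $z$,
\begin{align*}
n_zw_i&=1+(\overline\x-\overline\x_z)^\top\widehat\Sigma_z^{-1}(\x_i-\overline\x_z),\\
n_z\ell_i&=1+(\x_i-\overline\x_z)^\top\widehat\Sigma_z^{-1}(\x_i-\overline\x_z),
\end{align*}
where $\widehat\Sigma_z$ is the covariance matrix of the covariates in that arm, with divisor $n_z$. Since $\max_i\|\x_i\|=o_p(\sqrt n)$, we have $n_zw_i=1+o_p(1)$ and $\ell_i=o_p(1)$ uniformly in $i$. The mean of $\widehat u_i^2$ in arm $z$ is a continuous function of $(\widehat M_z,\widehat\tau^{Reg})$, and equals $s_z^2(M^\circ)+o_p(1)$. So $n\widehat V=v^\circ+o_p(1)$.

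\emph{The numerator.} Let $\widehat{\bm\beta}_z$ be the slope of $B_i(z)$ on $\x_i$ in arm $z$, so that $\widehat{\bm\beta}_z=\bm\beta_z^\circ+o_p(1)$. The sample means of $B_i(1)$ and $B_i(0)$ are equal. This gives the exact identity
\begin{equation}\label{e:exact}
\widehat\tau_D=\frac{\sum_i(Z_i-\pi)\big[(1-\pi)\{B_i(1)-\widehat{\bm\beta}_1^\top\x_i\}+\pi\{B_i(0)-\widehat{\bm\beta}_0^\top\x_i\}\big]}{n\pi(1-\pi)} .
\end{equation}
Constants inside the brackets have no effect, since $\sum_i(Z_i-\pi)=0$. By \eqref{e:two}, replacing $(\cace,\widehat{\bm\beta}_z)$ with $(\tau^\circ,\bm\beta_z^\circ)$ changes the sum by $o_p(\sqrt n)$. The bracket is then a linear function of $(1,U_i)$ with bounded coefficients. By Proposition~\ref{p:bounds}(ii), the first $n'$ terms contribute $o_p(\sqrt n)$. Thus
\begin{equation}\label{e:lin}
\mathcal T=\frac{\sum_ia_i(Z_i-\pi)}{\sqrt{n\pi(1-\pi)}}+o_p(1),\qquad
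a_i=I(i>n')\,\frac{(1-\pi)e_i(1)+\pi e_i(0)}{\sqrt{\pi(1-\pi)v^\circ}} .
\end{equation}
This score is admissible, because $M^\circ$ is $\F_{n'}$-measurable.

As $\overline M=M^\circ+o_p(1)$, the sample mean of $e_i(z)$ is $o_p(1)$ and its mean square is $s_z^2(M^\circ)+o_p(1)$. The first $n'$ units again contribute negligibly to these averages. Use the identity
\[
\{(1-\pi)y_1+\pi y_0\}^2=(1-\pi)y_1^2+\pi y_0^2-\pi(1-\pi)(y_1-y_0)^2 .
\]
We obtain $n^{-1}\sum_ia_i=o_p(1)$ and $u_n:=n^{-1}\sum_ia_i^2=1-h_n/v^\circ+o_p(1)$. Proposition~\ref{p:bm} completes the proof.

\section*{S.2 Proof of Theorems}

Several counterexamples use the following \emph{null setting}. The design is balanced, there are no covariates, all units are compliers, and $Y_i(1)=Y_i(0)=Y_i$. Write $\varepsilon_i=2Z_i-1$. Then $\cace=0$, $\widehat\tau^{Wald}=(2/n)\sum_i\varepsilon_iY_i$ and $\widehat V\le4\sum_iY_i^2/\{n(n-2)\}$. Hence the Wald interval misses whenever
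\begin{equation}\label{e:miss}
\Big|\sum_i\varepsilon_iY_i\Big|>\nu\Big(\frac n{n-2}\sum_iY_i^2\Big)^{1/2}.
\end{equation}
The recruiter uses independent fair signs $\xi_i$, independent of the assignments. Under any design, the products $\varepsilon_i\xi_i$ are independent fair signs, independent of the whole assignment vector. If a pool runs out of a required record, the recruiter takes any remaining one. In every example this has probability tending to zero, so we ignore it.

\subsection*{S.2.1 Proof of Theorem 1}

Take $n'=0$ and let $M^\circ$ be the limit of $\overline M$. By \eqref{e:two}, $\widehat M\to M^\circ$ in probability, so $\Pr(E_n)\to1$ if $\eta_n\to0$ slowly enough. We have $v^\circ\to v=s_1^2/\pi_\infty+s_0^2/(1-\pi_\infty)>0$, and Condition~\ref{c:stable} gives $h_n\to s_\tau^2$ in probability. By Proposition~\ref{p:t}, $\mathcal T$ converges in distribution to $N(0,1-s_\tau^2/v)$. This variance is at most one, which proves the coverage statement. The limit law of the estimator follows from $\widehat\tau^{Reg}-\cace=\mathcal T\widehat V^{1/2}/\widehat\tau_W^{Reg}$.

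\subsection*{S.2.2 Proof of Theorem 2}

(a) By H\"older's inequality, the sum of $1+\|U\|^2$ over any $k$ members of the pool is $O(n^{2/q}k^{1-2/q})=o(n)$. Every possible sample therefore has the same limiting first and second moments as the pool. Its $q$th moment is bounded. Conditions~\ref{c:basic} and~\ref{c:stable} follow.

(b) Use the null setting. Fix $0<\delta<\min(\epsilon,1)$ and put $m=\lfloor\delta n\rfloor$. The pool has $m$ outcomes equal to 0, and $\lceil n/2+n^{3/4}\rceil$ equal to each of $\pm1$. Enrol $Y_i=\xi_i$ for $i\le n-m$. If $|\sum_{i\le n-m}\varepsilon_i\xi_i|>\nu\sqrt n$, enrol zeros afterwards. Otherwise continue with $Y_i=\xi_i$. By \eqref{e:miss} and the central limit theorem, the probability of a miss has limit inferior at least
\[
\Pr\{|\BM(1-\delta)|>\nu\text{ or }|\BM(1)|>\nu\}>\alpha .
\]

\subsection*{S.2.3 Proof of Theorem 3}

{\bf (c) implies (b).} Take any enrolment process for the design. Add independent uniform variables $\omega_i'$, revealed at time $i$, and put
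\[
\omega_i=Z_ip_i\omega_i'+(1-Z_i)\{p_i+(1-p_i)\omega_i'\}.
\]
Given the enlarged past, $\omega_i$ is uniform, and $Z_i=I(\omega_i\le p_i)$ almost surely. Define $Z_i^*$ by \eqref{e:couple}. The same records, with assignments $Z_i^*$ and the enlarged filtration, form an enrolment process under complete randomization. Conditions~\ref{c:basic} and~\ref{c:stable} still hold.

Apart from $\sum_iZ_i=n_1$, the proof of Theorem~\ref{t:stable} uses the design only through \eqref{e:two} and the limit law of the sum in \eqref{e:lin}. These hold for $Z_i^*$. For bounded records, replacing $Z_i^*$ by $Z_i$ changes each of the sums by $O(H_n)=o_p(\sqrt n)$. So they hold for $Z_i$ too.

{\bf (b) implies (a).} This is the argument for Theorem~\ref{t:pool}(a).

{\bf (a) implies (c).} We proceed in three parts, using the null setting. Let $N$ be standard normal, with density $\phi$.

{\bf Part 1.} For every non-random $m=o(n)$, with $J=\{i:i\le m\text{ or }i>n-m\}$, we show that
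\begin{equation}\label{e:ends}
\sum_{i\in J}|p_i-1/2|=o_p(\sqrt n).
\end{equation}
Enrol $Y_i=\sign(p_i-1/2)$ for $i\in J$, and $Y_i=\xi_i$ otherwise. A pool with $\lceil n/2+2m+n^{3/4}\rceil$ outcomes of each sign suffices. The variable $G_n=n^{-1/2}\sum_{i\in J}\varepsilon_iY_i$ is a function of the assignments, and
\[
G_n=2n^{-1/2}\sum_{i\in J}|p_i-1/2|+O_p(\sqrt{m/n}).
\]
The sum $n^{-1/2}\sum_{i\notin J}\varepsilon_i\xi_i$ is independent of $G_n$, and its distribution function converges uniformly to $\Phi$. By \eqref{e:miss}, the probability of a miss is at least $\E f(G_n)-o(1)$, where $f(y)=\Pr(|N+y|>\nu)$. Now $f(0)=\alpha$, and $f$ is strictly increasing in $|y|$. So (a) forces $G_n=o_p(1)$, which gives \eqref{e:ends}.

{\bf Part 2.} For every $\delta\in(0,1/2)$, with $J=\{i:\delta n<i\le(1-\delta)n\}$, we show that
\begin{equation}\label{e:middle}
\Delta_n:=\sum_{i\in J}|p_i-\rho_i|=o_p(\sqrt n).
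\end{equation}
Suppose not. Put $r_i=\sign(p_i-\rho_i)$ if $i\in J$ and $\sum_{j\in J,\,j<i}|p_j-\rho_j|<\sqrt n$, and $r_i=0$ otherwise. Define
\[
a_i=r_i-\sum_{j\le i}\frac{r_j}{n-j+1}.
\]
Then $a_i$ is a function of $Z_1,\dots,Z_{i-1}$, and $|a_i|\le C:=1+1/\delta$. Also $a_i=0$ for $i\le m:=\lfloor\delta n\rfloor$. Exchanging the order of summation, and using $\sum_{i\ge j}Z_i=(n-j+1)\rho_j$, gives
\begin{equation}\label{e:attack}
\sum_ia_i=0,\qquad
\frac12\sum_ia_i\varepsilon_i=\sum_ir_i(Z_i-p_i)+\sum_ir_i(p_i-\rho_i).
\end{equation}
The first sum on the right has mean zero and variance at most $n/4$. The second lies between $\min(\Delta_n,\sqrt n)$ and $\sqrt n+1$.

For $i>m$, use further independent random numbers to draw a sign $\zeta_i$ with conditional mean $a_i/C$. Let
\[
N_n=m^{-1/2}\sum_{i\le m}\varepsilon_i\xi_i,\qquad G_n=m^{-1/2}\sum_{i>m}\varepsilon_i\zeta_i .
\]
These two variables are independent. Given the assignments, $G_n$ has mean $\sum_ia_i\varepsilon_i/(C\sqrt m)$ and variance at most $n/m$. By \eqref{e:attack}, $\E G_n^2$ is bounded. Because \eqref{e:middle} fails, $\E G_n\ge c>0$ along a subsequence.

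Fix $\lambda\in(0,1)$. Enrol $Y_i=\xi_i$ for $i\le m$, and $Y_i=\lambda\sign(N_n)\zeta_i$ for $i>m$. Since $\sum_ia_i=0$, we have $\sum_{i>m}\zeta_i=O_p(\sqrt n)$. It therefore suffices to have $\lceil m/2+n^{3/4}\rceil$ outcomes equal to each of $\pm1$ in the pool, and $\lceil(n-m)/2+n^{3/4}\rceil$ equal to each of $\pm\lambda$. These pools satisfy the requirements in (a).

We have $|\sum_i\varepsilon_iY_i|\ge\sqrt m\,(|N_n|+\lambda G_n)$. For large $n$, the right side of \eqref{e:miss} is at most $\nu\sqrt m\,(1+\lambda^2/\delta)$. With $g(y)=\Pr(|N|>y)$, the probability of a miss is thus at least
\[
\E\,g(\nu+\nu\lambda^2/\delta-\lambda G_n)-o(1).
\]
The function $g$ is bounded, and smooth near $\nu$. So for some constant $C'$,
\[
g(\nu+y)\ge\alpha-2\phi(\nu)y-C'y^2\quad\text{for all real }y .
\]
Along the subsequence, the probability of a miss is at least $\alpha+2\phi(\nu)c\lambda-C''\lambda^2-o(1)$, where $c$ and $C''$ do not depend on $\lambda$. For small $\lambda$ this contradicts (a).

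{\bf Part 3.} We deduce (c). Since \eqref{e:middle} holds for every $\delta$, there is a non-random $m=o(n)$ with $\sum_{m<i\le n-m}|p_i-\rho_i|=o_p(\sqrt n)$. By \eqref{e:ends} and Doob's inequality, $\max_{i\le m}|\sum_{j<i}(Z_j-1/2)|=o_p(\sqrt n)$. Also
\[
|\rho_i-1/2|=\frac{|\sum_{j<i}(Z_j-1/2)|}{n-i+1},
\]
so $\sum_{i\le m}|\rho_i-1/2|=o_p(\sqrt n)$. Using \eqref{e:ends} once more,
\begin{equation}\label{e:bulk}
\sum_{i\le n-m}|p_i-\rho_i|=o_p(\sqrt n).
\end{equation}

In the coupling \eqref{e:couple}, the conditional probability of a disagreement at step $i$ is
\[
|p_i-\rho_i^*|\le|p_i-\rho_i|+\frac{H_{i-1}}{n-i+1}.
\]
Fix $\delta\in(0,1)$ and $\eta>0$. The indicators $\chi_i=I(\sum_{j\le i}|p_j-\rho_j|\le\eta\sqrt n)$ are predictable and non-increasing. Put $y_i=\E\sum_{j\le i}\chi_jI(Z_j\ne Z_j^*)$. For $i\le(1-\delta)n$,
\[
y_i\le\eta\sqrt n+\frac1{\delta n}\sum_{j<i}y_j,\qquad\text{and hence}\qquad y_i\le\eta\sqrt n\,e^{1/\delta}.
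\]
By \eqref{e:bulk}, all these $\chi_i$ equal 1 with probability tending to one. As $\eta$ is arbitrary, Markov's inequality gives $H_{\lfloor(1-\delta)n\rfloor}=o_p(\sqrt n)$. This holds for every $\delta$, so $H_{n-m'}=o_p(\sqrt n)$ for some non-random $m'=o(n)$.

The conditional probabilities of the remaining disagreements sum to at most
\[
\sum_{i>n-m'}\big(|p_i-1/2|+|\rho_i^*-1/2|\big)=o_p(\sqrt n)+O_p(\sqrt{m'}),
\]
by \eqref{e:ends} and Proposition~\ref{p:bounds}(i). Lenglart's inequality gives $H_n=o_p(\sqrt n)$.

\subsection*{S.2.4 Proof of Theorem 4}

Let $a_i=(1-\pi)Y_i(1)+\pi Y_i(0)\in[0,1]$. Under any design,
\begin{equation}\label{e:itt}
\widehat\tau_Y-\tau_Y=\frac{\sum_ia_i(Z_i-\pi)}{n\pi(1-\pi)} .
\end{equation}

(a) Replacing $a_i$ by $1-a_i$ changes the sign of \eqref{e:itt}, so an upper bound on the expectation suffices. Since $a_i=\int_0^1I(a_i>y)\,dy$, we may assume that all scores in the pool are 0 or 1. Under complete randomization $\rho_i=\E(Z_n\mid\F_{i-1})$, so
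\begin{equation}\label{e:last}
\E\sum_ia_i(Z_i-\pi)=\E\sum_ia_i(\rho_i-\pi)=\E\Big\{(Z_n-\pi)\sum_ia_i\Big\}.
\end{equation}

Let the pool hold $m_1$ ones and $m_0$ zeros. Every sample contains at least $(m_1-k)^+$ ones and $(m_0-k)^+$ zeros. Call the first $(m_1-k)^+$ ones and the first $(m_0-k)^+$ zeros to be enrolled \emph{forced}. The number of other units is a non-random $k'\le k$. Their enrolment times $\sigma_1<\dots<\sigma_{k'}$ are stopping times for $(\F_{i-1})_{i\ge1}$, and $\sigma_j\le n-k'+j$.

The forced units add a constant to $\sum_ia_i$, and $\E(Z_n-\pi)=0$. Apply optional sampling to the martingale $\rho_i$ and to the submartingale $(\rho_i-\pi)^+$. Then \eqref{e:last} equals
\[
\sum_{j=1}^{k'}\E\{a_{\sigma_j}(\rho_{\sigma_j}-\pi)\}
\le\sum_{j=1}^{k'}\E(\rho_{n-k'+j}-\pi)^+
\le\frac12\sum_{i>n-k}\E|\rho_i-\pi| .
\]
For equality, take a pool without effects that has $n-k$ outcomes equal to $1/2$, $k$ zeros and $k$ ones. Enrol the halves first, and then $Y_i=I(\rho_i>\pi)$.

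(b) Under any balanced design use the same pool, with $Y_i=I(p_i>1/2)$ in the last $k$ places. Subtracting $1/2$ from every score in \eqref{e:itt} shows that the bias is $(2/n)\sum_{i>n-k}\E|p_i-1/2|$. This sum is the expected number of $i>n-k$ for which $Z_i=I(\omega_i\le p_i)$ differs from $Z_i'=I(\omega_i\le1/2)$. It is therefore at least
\[
\E\Big|\sum_{i>n-k}Z_i'-\sum_{i>n-k}Z_i\Big| .
\]
The first sum is binomial with median $k/2$. The second is determined by $\omega_1,\dots,\omega_{n-k}$, and so is independent of the first. The expectation is thus at least $\mu_k/2$, which proves the lower bound.

For the upper bound we use Theorem 4 of \citet{Hoe}: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. It gives $\E|\rho_{n-j+1}-1/2|\le\mu_j/(2j)$. Let $c_r=\binom{2r}{r}4^{-r}$, which decreases in $r$. For the simple random walk, $\mu_{2r-1}=\mu_{2r}=2rc_r=\sum_{l<r}c_l$, so that $\mu_j/j=c_{\lfloor j/2\rfloor}$. With $r=\lceil k/2\rceil$, part (a) gives
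\[
n\,b(k)\le\sum_{j\le k}\frac{\mu_j}{j}\le\sum_{l=1}^r(c_{l-1}+c_l)\le2\sum_{l<r}c_l=2\mu_k .
\]

(c) By (a), complete randomization has $b(0)=0$. Conversely, suppose $b(0)=0$, and take a pool with one score equal to 1 and the rest 0. Let $A$ be an event determined by $Z_1,\dots,Z_{i-1}$, and let $j\ge i$. Enrol the special unit at time $j$ on $A$, and at time $n$ otherwise. Zero bias means $\E\{Z_jI(A)\}+\E\{Z_nI(A^c)\}=\pi$. So $\E\{Z_jI(A)\}$ is the same for all $j\ge i$. Averaging over these $j$ gives $\E\{Z_iI(A)\}=\E\{\rho_iI(A)\}$. Hence $p_i=\rho_i$ almost surely.

\subsection*{S.2.5 Proof of Theorem 5}

(a) By Proposition~\ref{p:t}, the probability that $E_n$ occurs and the interval is undefined tends to zero. Since $h_n\ge0$, we have $0\le u_n\le1+o_p(1)$ on $E_n$. For every $\epsilon>0$, therefore,
\[
\limsup_n\Pr(E_n,\ |\mathcal T|>\nu)\le\Pr\Big\{\sup_{0\le u\le1+\epsilon}|\BM(u)|\ge\nu-\epsilon\Big\}.
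\]
The right side tends to $\psi(\nu)$ as $\epsilon\to0$.

(b) Here $B_i(1)=B_i(0)$ for all $i$, so the two projections defined by $\overline M$ coincide. On $E_n$, the differences $\gamma_1^\circ-\gamma_0^\circ$, $\bm\beta_1^\circ-\bm\beta_0^\circ$ and $\tau^\circ-\cace$ are thus $o_p(1)$. Hence $h_n=o_p(1)$ and $\mathcal T=\BM_n(1)+o_p(1)$ on $E_n$.

(c) Take equal arms, no covariates, and only compliers. Let $\sigma$ be the first $i$ with $|\sum_{j\le i}\varepsilon_j\xi_j|>(\nu+n^{-1/4})\sqrt n$, and $\sigma=n$ if there is none. Enrol records with $Y_i(1)=\xi_i$, and
\[
Y_i(0)=\xi_i\ \text{ for }i\le\sigma,\qquad Y_i(0)=-\xi_i\ \text{ for }i>\sigma .
\]
This satisfies \eqref{e:model}. The observed $Y_i$ is $\xi_i$ times a sign determined by the assignments and the earlier $\xi_j$. So the observed outcomes are independent fair signs, independent of the assignments, just as when $Y_i(1)=Y_i(0)=\xi_i$ for all $i$. With their expected moments as the forecast and $\eta_n=n^{-1/4}$, we have $\Pr(E_n)\to1$.

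By \eqref{e:itt}, $\widehat\tau^{Wald}-\cace=(2/n)\sum_{i\le\sigma}\varepsilon_i\xi_i$. Also $\widehat V\le4/(n-2)$. For large $n$, the interval therefore misses whenever the threshold defining $\sigma$ is crossed. By Donsker's theorem, the probability of this tends to $\psi(\nu)$.

(d) By (a), misses on $E_n$ have probability at most $\alpha+o(1)$. Condition~\ref{c:basic} gives $\cace=O_p(1)$. By \eqref{e:two} and \eqref{e:exact} with $K=0$, both of which hold without restriction to $E_n$,
\[
\widehat\tau_Y-\cace\widehat\tau_W=O_p(n^{-1/2}).
\]
Also $\widehat\tau_W=p_{co}+O_p(n^{-1/2})$ is non-zero with probability tending to one. Since $L_n\to\infty$, the second interval misses with probability tending to zero.

\end{document}
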